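\documentclass[a4paper]{article}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]

\title{Sharp Landmark Thresholds for Convergence Control\\ by the Nystr\"om Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel Stein discrepancy (KSD) with the inverse multiquadric kernel $(c^2+\|x-y\|^2)^{-\beta}$ is a standard measure of sample quality because it controls convergence: it tends to zero only if the samples converge weakly to the target. Its Nystr\"om approximation uses $m$ landmarks to avoid a cost that is quadratic in the sample size $n$. Existing guarantees do not say whether convergence control survives this approximation. We determine exactly when it does. For every dissipative target with Lipschitz score in dimension $d\ge3$, the necessary and sufficient number of uniformly sampled landmarks has order $n$ for $0<\beta<1/2$, order $\log^2 n$ for $\beta=1/2$, and order $n^{2-1/\beta}$ for $1/2<\beta<1$. For $\beta\ge1/2$, no rule for selecting landmarks from the sample does better. For $\beta<1/2$, a simple non-uniform rule lowers the requirement to $\log n$, which is optimal. We also obtain the thresholds for scores with other polynomial growth rates. The results assume nothing about the sample.
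\end{abstract}

\section{INTRODUCTION}

The kernel Stein discrepancy (KSD; \citealp{chw16,liu16,gm17}) compares a sample with a target $\P$ that is known only through its score. It is used for goodness-of-fit testing, for tuning approximate samplers, and for constructing and thinning point sets \citep{chen18,riabiz22}; see \citet{lmo26} for an overview. The applications to sample quality rely on \emph{convergence control}: if the KSD of a sequence of samples tends to zero, the samples must converge weakly to $\P$.

This property is delicate. \citet{gm17} showed that it fails for the Gaussian kernel in dimension $d\ge3$, because mass can escape to infinity unnoticed. They proved that it holds for the inverse multiquadric (IMQ) kernel with any exponent $\beta\in(0,1)$, and \citet{barp24} extended this to a wider class of targets. The IMQ kernel with $\beta=1/2$ has since become the default.

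Computing the KSD of $n$ points takes quadratic time. The linear-time statistic of \citet{jit17} is designed for testing. \citet{hm18} addressed convergence control at sub-quadratic cost with random feature Stein discrepancies. Their bound on the number of features is a small power of $n$, and it assumes a uniform moment bound on the samples. \citet{grm20} showed that convergence control survives subsampling of the likelihood terms in the score, which does not change the quadratic cost in $n$.

\citet{kss24} instead project the empirical mean embedding onto the span of $m$ landmarks, following the Nystr\"om method \citep{ws01,chatalic22}. This estimator costs $O(mn+m^3)$ and performs well in their experiments with the IMQ kernel and $m=4\sqrt n$. For i.i.d.\ data with a sub-Gaussian Stein feature map and suitable spectral decay, they prove $\sqrt n$-consistency. \citet{kss26} obtain guarantees for the associated test. These results cannot give convergence control. Their error bounds involve moments of the unbounded Stein kernel under the sampling distribution, and a bound on such moments presupposes the tightness that the KSD is supposed to certify.

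We settle the question for arbitrary samples. Our \textbf{contributions} are as follows.
\begin{enumerate}
\item We find the exact order of the number of landmarks needed for convergence control, both for uniform sampling and for the best possible selection rule. For dissipative targets with Lipschitz score in dimension $d\ge3$, the thresholds are
\begin{center}
\begin{tabular}{l|ccc}
 & $0<\beta<1/2$ & $\beta=1/2$ & $1/2<\beta<1$\\ \hline
uniform sampling & $n$ & $\log^2 n$ & $n^{2-1/\beta}$\\
best rule & $\log n$ & $\log^2 n$ & $n^{2-1/\beta}$
\end{tabular}
\end{center}
The exact KSD controls convergence for all these $\beta$. With uniform landmarks, only the default exponent does so in near-linear time.
\item We give a sampling rule with linear overhead that attains the optimal threshold in every regime, and we prove a finite-sample guarantee for it that holds for every point set.
\item We construct non-convergent samples whose exact KSD tends to infinity, while the Nystr\"om estimate tends to zero for \emph{every} choice of landmarks below the threshold.
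\end{enumerate}

Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} states the problem. The sampling rule and the theorems are in Section~\ref{sec:main}, and limitations are in Section~\ref{sec:lim}. All proofs are in the appendices.

\section{NOTATIONS}\label{sec:not}

We write $\ip{\cdot,\cdot}$ and $\|\cdot\|$ for the inner product and norm of $\R^d$ and of the Hilbert spaces below. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$. For symmetric functions $k_1,k_2$, the relation $k_1\succeq k_2$ means that $k_1-k_2$ is positive semidefinite. The restriction of a measure $\nu$ to a set $B$ is $\nu|_B$, and $\nu(\cdot\mid B)=\nu|_B/\nu(B)$. Weak convergence is denoted by $\Rightarrow$. Samples are deterministic throughout, and $\Pr$ refers to the choice of landmarks.

We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if $u\lesssim v\lesssim u$. Constants may depend on the dimension, the target, the kernel and the sampling weight $\pi$ of Section~\ref{sec:rule}. They never depend on $n$, $m$ or the sample.

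\section{PROBLEM FORMULATION}\label{sec:prob}

Let $\P$ have a positive, continuously differentiable density $p$ on $\R^d$, with score $s=\nabla\log p$. We use the IMQ kernel
\[
k(x,y)=(c^2+\|x-y\|^2)^{-\beta},\qquad c>0,\quad 0<\beta<1.
\]
With $\xi_p(x)=s(x)k(\cdot,x)+\nabla_xk(\cdot,x)\in\mathcal H_k^d$, the Stein kernel is
\begin{equation}\label{eq:h}
h_p(x,y)=\ip{\xi_p(x),\xi_p(y)}=\ip{s(x),s(y)}k(x,y)+\ip{s(y)-s(x),\nabla_xk(x,y)}+\sum_{i=1}^d\frac{\partial^2k(x,y)}{\partial x_i\partial y_i}.
\end{equation}
Put $\phi(x)=h_p(\cdot,x)$. The KSD of a finitely supported probability measure $\nu$ is $S_p(\nu)=\|\int\phi\d\nu\|=\|\int\xi_p\d\nu\|$.

An \emph{$n$-point sample} is a measure $\Q=\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed. Given landmarks $z_1,\dots,z_m\in\{x_1,\dots,x_n\}$, the Nystr\"om KSD $\tilde S_p(\Q)$ is the norm of the orthogonal projection of $\mu=\int\phi\d\Q$ onto the span of $\phi(z_1),\dots,\phi(z_m)$. By \citet[Lemma~1]{kss24},
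\begin{equation}\label{eq:nys}
\tilde S_p^2(\Q)=\mathbf g^{\mathsf T}\mathbf K^-\mathbf g,\qquad \mathbf K=[h_p(z_i,z_j)]_{i,j=1}^m,\quad \mathbf g=(g(z_i))_{i=1}^m,\quad g(z)=\int h_p(x,z)\d\Q(x),
\end{equation}
where $\mathbf K^-$ is the pseudo-inverse.

A \emph{landmark rule} assigns to each sample and each $m$ a probability distribution on $m$-tuples of sample points. It may depend on the sample, the target and the kernel in any way, so leverage score sampling and greedy selection are included. \emph{Uniform sampling} draws the landmarks i.i.d.\ from $\Q$.

Since $\tilde S_p\le S_p$, the Nystr\"om KSD tends to zero whenever the exact one does. The question is whether it can also tend to zero on bad samples.

\begin{definition}
A landmark rule \emph{controls convergence with $(m_n)$ landmarks} if the following holds. Whenever $n_\ell\to\infty$ and $\Q_\ell$ are $n_\ell$-point samples such that $\tilde S_p(\Q_\ell)$, computed with $m_{n_\ell}$ landmarks, tends to zero in probability, we have $\Q_\ell\Rightarrow\P$.
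\end{definition}

\section{CONVERGENCE CONTROL BY NYSTR\"OM-KSD}\label{sec:main}

Section~\ref{sec:rule} introduces our landmark rule. Section~\ref{sec:guar} states the results.

\subsection{Influence Sampling}\label{sec:rule}

For a weight $\pi:\R^d\to(0,\infty)$, \emph{$\pi$-sampling} draws the landmarks independently, choosing $x_i$ with probability proportional to $\pi(x_i)$. Uniform sampling is the case $\pi=1$.

By \eqref{eq:h}, the effect of a distant point $x$ on the values of $g$ near the origin is governed by $s(x)k(x,0)$. We therefore propose \emph{influence sampling}, which uses
\[
\pi(x)=1+\|s(x)\|\,k(x,0).
\]
The scores are needed for \eqref{eq:nys} anyway, so the weights add $O(nd)$ operations.

\subsection{Guarantees}\label{sec:guar}

Our only assumption concerns the target.

\begin{assumption}\label{ass}
The dimension is $d\ge3$, and there are $a>\beta$ and $\kappa,L>0$ such that, for all $x,y\in\R^d$,
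\[
\ip{s(x),x}\le-\kappa\|x\|^{1+a}+L,\qquad \|s(x)-s(y)\|\le L(1+\|x\|+\|y\|)^{a-1}\|x-y\|.
\]
\end{assumption}

\begin{example}
The case $a=1$ is that of dissipative targets with Lipschitz score. It includes Gaussians, logistic regression posteriors with a Gaussian prior, and finite Gaussian mixtures with a common covariance, such as Gaussian--Bernoulli restricted Boltzmann machines. The density $p(x)\propto\exp(-(1+\|x\|^2)^{(1+a)/2})$ is an example for general $a$.
\end{example}

Under Assumption~\ref{ass}, the exact KSD controls convergence (Lemma~\ref{lem:exact}). For $n\ge2$ define
\[
m_*(n)=\begin{cases}\log n,&\beta<a/2,\\ \log^2n,&\beta=a/2,\\ n^{2-a/\beta},&\beta>a/2,\end{cases}
\qquad\qquad
m_{\rm u}(n)=\begin{cases}n,&\beta<a/2,\\ m_*(n),&\beta\ge a/2.\end{cases}
\]

\begin{theorem}[Sharp landmark thresholds]\label{thm:main}
Let Assumption~\ref{ass} hold and let $(m_n)$ be positive integers.
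\begin{enumerate}[label=(\roman*)]
\item If $\liminf_n m_n/m_*(n)>0$, influence sampling controls convergence with $(m_n)$ landmarks. Otherwise no landmark rule does.
\item Uniform sampling controls convergence with $(m_n)$ landmarks if and only if $\liminf_n m_n/m_{\rm u}(n)>0$.
\end{enumerate}
\end{theorem}

The positive part comes from a finite-sample inequality. A single remote point can make the exact KSD arbitrarily large without being selected as a landmark. We therefore compare the estimator with the \emph{trimmed KSD}
\[
\Delta_p(\Q)=\min\Big\{1,\ \min_{B:\,\Q(B)>0}\big[\Q(B^c)+S_p(\Q(\cdot\mid B))\big]\Big\}.
\]
It is small when deleting a small fraction of the points leaves a sample with small exact KSD.

\begin{theorem}[Detection for every sample]\label{thm:upper}
Let Assumption~\ref{ass} hold. Use influence sampling or, if $\beta\ge a/2$, uniform sampling. There is $c_0>0$ such that, for all $n\ge2$, all $m\ge1$ and all $n$-point samples $\Q$,
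\[
\Pr\big(\tilde S_p(\Q)>t\big)\ge t,\qquad\text{where}\quad t=c_0\min\Big\{1,\frac m{m_*(n)}\Big\}\,\Delta_p(\Q)^{12}.
\]
Moreover, $\Pr(\tilde S_p(\Q)\le t)\le\exp\big(-t\lfloor m/\lceil m_*(n)\rceil\rfloor\big)$.
\end{theorem}

The negative part holds for every target in the class.

\begin{theorem}[Undetected samples]\label{thm:lower}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item For all large $n$ there are $n$-point samples $\Q_n$ with the following properties. No subsequence converges weakly to $\P$, and $S_p(\Q_n)\to\infty$. Yet, for every $m\le m_*(n)$ and every choice of $m$ landmarks,
\[
\tilde S_p^2(\Q_n)\lesssim m/m_*(n).
\]
\item If $\beta<a/2$, there are $n$-point samples $\Q_n$ converging weakly to a point mass such that uniform sampling gives $\Pr(\tilde S_p(\Q_n)=0)\ge1-m/n$.
\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
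\item \textbf{Runtime.} For $a=1$ and $\beta=1/2$, the unmodified estimator of \citet{kss24} controls convergence at cost $O(n\log^2n)$. For $\beta<a/2$, influence sampling does so at cost $O(n\log n)$. The powers of the logarithm do not depend on $d$.

\item \textbf{The choice $m\asymp\sqrt n$.} With uniform sampling, this choice controls convergence exactly when $a/2\le\beta\le2a/3$. For the default kernel, this means $3/4\le a\le1$. For $a>1$, as with a quartic potential, the default kernel fails for every $m=o(n)$, whereas influence sampling needs only $\log n$ landmarks.

\item \textbf{Origin of the thresholds.} Informally, if a fraction $q$ of the sample is spread out at radius $R$, a landmark there sees a normalized signal of order $qR^{a-2\beta}+R^a/n$. Such landmarks are nearly orthogonal, so their squared signals add up. For $\beta>a/2$, the worst case is $q=1$ and $R^{2\beta}=n$. For $\beta=a/2$, it is to divide the mass among $\log n$ scales. For $\beta<a/2$, one can place $\log n$ layers of negligible mass, each with signal $(\log n)^{-1/2}$, whose combined effect cancels the signal of a wrong bulk.

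\item \textbf{Proof technique.} The main tool is Lemma~\ref{lem:pos}. With $\rho(x)^2=c^2/2+\|x\|^2$, the kernel $(\rho(x)^u+\rho(y)^u)k(x,y)$ is positive semidefinite for all $|u|\le2\beta$, including the endpoints. This limits how far different scales of a sample can cancel each other. Deriving decay from a weighted positivity inequality is in the spirit of \citet{agmon82}. The use of $\ip{s(x),x}$ to obtain tightness, and of well-separated points to defeat a KSD, goes back to \citet{gm17}. Testing the projection against an average of the landmark features is as in \citet{chatalic22}.
\end{enumerate}
\end{remark}

\section{LIMITATIONS}\label{sec:lim}

The thresholds are sharp, but the exponent $12$ in Theorem~\ref{thm:upper} is not optimized, and the constants depend on the dimension and the target. Theorem~\ref{thm:lower} concerns worst-case samples and landmarks taken from the sample. It does not restrict other algorithms, such as sketching or fast summation \citep{pt20,cps26}, or other kernels, such as the bounded Stein kernels of \citet{barp24}. The proof of Theorem~\ref{thm:upper} works in every dimension, but the construction in Theorem~\ref{thm:lower}(i) uses $d\ge3$. We report no experiments.

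\appendix
\numberwithin{equation}{section}

\section{PROOFS}

We prove Theorems~\ref{thm:upper} and~\ref{thm:lower} and then deduce Theorem~\ref{thm:main}. Throughout the appendices, Assumption~\ref{ass} holds and
\[
h=h_p,\qquad m_*=m_*(n),\qquad b=\min\{a,2\beta\},\qquad \rho_x=\rho(x)=(c^2/2+\|x\|^2)^{1/2}.
\]
The function $\rho$ is $1$-Lipschitz and bounded away from zero. For a pair $x,y$ put
\[
M=\max\{\rho_x,\rho_y\},\qquad T=\rho_x^2+\rho_y^2,\qquad r^2=c^2+\|x-y\|^2=T-2\ip{x,y}.
\]
Lemmas~\ref{lem:point} and~\ref{lem:pos} fix a small $\eta_0>0$ and a large $R_0\ge1$. Let $E=\{\rho\ge R_0\}$ and $R_j=2^jR_0$ for $j\ge0$. Call a pair \emph{near} if $x,y\in E$ and $\|x-y\|\le\eta_0M$. Finally, set
\[
\Lambda(x,y)=(\rho_x\rho_y)^{1+a}\,T^{-1-\beta}+\mathbf 1_{\{x,y\text{ near}\}}\,(\rho_x\rho_y)^a\,k(x,y).
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

Both sampling rules in the statement have $\pi\asymp\rho^{a-b}\gtrsim1$. Suppose that $\theta>0$ satisfies $\Pr(\tilde S_p(\Q)>\theta)\le\theta$, and put $\vartheta=\theta\max\{1,m_*/m\}$. We show that, if $\vartheta$ is below a small constant, then
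\begin{equation}\label{eq:goal}
\Delta_p(\Q)\lesssim\vartheta^{1/12}.
\end{equation}

This implies the theorem. The case $t=0$ is trivial. If $t>0$ and the first claim failed, we could take $\theta=t$. Then $\vartheta=c_0\Delta_p(\Q)^{12}$, which contradicts \eqref{eq:goal} for small $c_0$. For the second claim, split the landmarks into independent groups of size $\lceil m_*\rceil$ and apply the first claim to each group. Adding landmarks can only increase $\tilde S_p$.

\paragraph{Step 1: reduction to $O(\log n)$ shells.}
Let $Z=\int\pi\d\Q\gtrsim1$ and $G=\{z:|g(z)|\le\theta\|\phi(z)\|\}$. Lemma~\ref{lem:samp} gives
\begin{equation}\label{eq:bad}
\int_{G^c}\pi\d\Q\le2\theta Z/m\le Z/2.
\end{equation}
Let $z$ be a sample point in $G$ with the largest $\rho_z$. Lemma~\ref{lem:point} gives $h(z,z)/n-C\rho_z^aZ\le g(z)\lesssim\rho_z^a$, so $\rho_z^a\lesssim nZ$. By \eqref{eq:bad}, $Z\le2\int_G\pi\d\Q\lesssim\rho_z^{a-b}$. Hence $\rho_z^b\lesssim n$. Define
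\[
\sigma=\Q|_{G\cap E},\qquad q_j=\sigma(R_j\le\rho<R_{j+1}),\qquad e_j=q_jR_j^{a-\beta}.
\]
Only $O(\log n)$ of the $q_j$ are non-zero.

\paragraph{Step 2: a weighted energy inequality.}
For $A\in\{R_0,R_1,\dots\}$ define
\[
w(x)=\big((A/\rho_x)^\beta+(\rho_x/A)^b\big)^{-1}.
\]
Then $w\le1$ and $w\rho^a\lesssim A^b\pi$. On the $j$-th shell, $w\asymp w_j:=\min\{(R_j/A)^\beta,(A/R_j)^b\}$. Let
\[
\En_A=\iint(w(x)+w(y))\Lambda(x,y)\d\sigma(x)\d\sigma(y)+\mathbf 1_{\{b=2\beta\}}A^{-2\beta}\Big\|\int ws\d\sigma\Big\|^2.
\]
Keep only pairs within one shell in the first term of $\Lambda$, and only diagonal pairs in the second. Since each atom has mass at least $1/n$, we get
\begin{equation}\label{eq:shell}
\En_A\gtrsim\sum_jw_j\big(e_j^2+q_jR_j^{2a}/n\big).
\end{equation}

To bound $\En_A$ from above, note that
\[
w(x)+w(y)=w(x)w(y)\big[A^\beta(\rho_x^{-\beta}+\rho_y^{-\beta})+A^{-b}(\rho_x^b+\rho_y^b)\big].
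\]
Lemma~\ref{lem:pos}, applied to the measure $w\sigma$ with $u=-\beta$ and with $u=b$, therefore gives
\[
\En_A\lesssim\iint w(z)h(x,z)\d\sigma(x)\d\sigma(z).
\]
In the integral over $x$, write $\sigma=\Q-\Q|_{E^c}-\Q|_{E\setminus G}$. With $\mu_w=\int w\phi\d\sigma$, Lemma~\ref{lem:point}(2) yields
\begin{equation}\label{eq:three}
\En_A\lesssim\underbrace{|\ip{\mu_w,\mu}|}_{t_1}+\underbrace{\int w\rho^{a-2\beta}\d\sigma}_{t_2}+\underbrace{\int_{G^c}\pi\d\Q\int w\rho^a\d\sigma}_{t_3}.
\end{equation}
\begin{itemize}
\item \textbf{Term $t_1$.} Split pairs into near and non-near ones. Lemma~\ref{lem:point}, the bound $w\le1$ and \eqref{eq:shell} give
\[
\|\mu_w\|^2\lesssim\En_A+\sum_{i,j}w_ie_i\,w_je_j\,2^{-\beta|i-j|}\lesssim\En_A+\sum_jw_j^2e_j^2\lesssim\En_A.
\]
Apply Lemma~\ref{lem:samp} to $f=w\mathbf 1_{G\cap E}$, for which $v_f\lesssim A^bZ$. It gives $t_1\lesssim\theta\sqrt{\En_A}+\theta A^bZ/\sqrt m$.
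\item \textbf{Term $t_2$.} By the Cauchy--Schwarz inequality and $w_j\le(R_j/A)^\beta$,
\[
t_2\lesssim\sum_jw_je_jR_j^{-\beta}\lesssim\sqrt{\En_A}\Big(\sum_jw_jR_j^{-2\beta}\Big)^{1/2}\lesssim\sqrt{\En_A}\,A^{-\beta/2}.
\]
\item \textbf{Term $t_3$.} By \eqref{eq:bad}, $t_3\lesssim\theta A^bZ^2/m$.
\end{itemize}
Put $\zeta=Z/\sqrt{m_*}$. We have $\theta\le\vartheta$, $\theta/\sqrt m\le\vartheta/\sqrt{m_*}$ and $\theta/m\le\vartheta/m_*$. Absorbing the factors $\sqrt{\En_A}$ into the left side of \eqref{eq:three} gives
\begin{equation}\label{eq:energy}
\En_A\lesssim\vartheta^2+A^{-\beta}+\vartheta A^b(\zeta+\zeta^2).
\end{equation}

\paragraph{Step 3: the inner shells.}
We first show that $\zeta\lesssim1$. If $a\le2\beta$, this follows from $Z\asymp1$. If $a>2\beta$, take $A=R_0$, so that $w_j\asymp R_j^{-2\beta}$. Then \eqref{eq:bad}, Step~1 and \eqref{eq:shell} give
\[
Z\lesssim1+\sum_je_jR_j^{-\beta}\lesssim1+\sqrt{\En_{R_0}\log n}.
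\]
Thus $\zeta\lesssim1+\sqrt{\En_{R_0}}$, and \eqref{eq:energy} gives $\En_{R_0}\lesssim1+\vartheta\En_{R_0}$. For small $\vartheta$, it follows that $\En_{R_0}\lesssim1$ and $\zeta\lesssim1$.

Let $A_*$ be the largest $R_j$ with $R_j^b\le1/(\zeta\sqrt\vartheta)$. It exists for small $\vartheta$, and $A_*^{-\beta}\lesssim\vartheta^{1/4}$ because $b\le2\beta$. For $A\le A_*$, \eqref{eq:energy} gives $\En_A\lesssim\sqrt\vartheta+A^{-\beta}$. Taking $A=R_j$ in \eqref{eq:shell}, we obtain
\begin{equation}\label{eq:inner}
\En_{A_*}\lesssim1,\qquad\text{and}\qquad e_j\lesssim\vartheta^{1/4}+R_j^{-\beta/2}\quad\text{for }R_j\le A_*.
\end{equation}

\paragraph{Step 4: the outer shells.}
We claim that
\begin{equation}\label{eq:outer}
\sigma(\rho\ge A_*)\lesssim\vartheta^{1/4},\qquad\text{and}\qquad-\int_{\rho\ge A_*}h(x,z)\d\sigma(x)\lesssim\vartheta^{1/4}\rho_z^a\quad\text{for }\rho_z\le A_*/2.
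\end{equation}
In this step $A=A_*$.

\emph{Case $a\le2\beta$.} Here $b=a$ and $A^a\asymp\sqrt{m_*/\vartheta}$. By \eqref{eq:shell} and \eqref{eq:inner},
\[
\sqrt{m_*}\sum_{R_j\ge A}\big(q_j^2R_j^{a-2\beta}+q_jR_j^a/n\big)\lesssim\sqrt\vartheta.
\]
If $a=2\beta$, then $\sqrt{m_*}=\log n$, and the first claim follows from Step~1 and the Cauchy--Schwarz inequality. If $a<2\beta$, put $R=n^{1/(2\beta)}$, so that $\sqrt{m_*}=R^{2\beta-a}=n/R^a$. For $R_j\ge A$ we then have both
\[
q_j\lesssim\vartheta^{1/4}(R_j/R)^{\beta-a/2}\qquad\text{and}\qquad q_j\lesssim\vartheta^{1/2}(R/R_j)^a.
\]
Summing the first bound over $R_j\le R$ and the second over $R_j>R$ proves the first claim. In both cases the second claim follows, since $-h(x,z)\lesssim\rho_z^a$ by Lemma~\ref{lem:point}(2).

\emph{Case $a>2\beta$.} Here $b=2\beta$, and $\En_A\lesssim1$ gives
\[
\Big\|\int ws\d\sigma\Big\|\lesssim A^\beta,\qquad\text{and}\qquad q_jR_j^{a-2\beta}=e_jR_j^{-\beta}\lesssim A^{-\beta}\quad\text{for }R_j\ge A.
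\]
Summing the second bound gives $\sigma(\rho\ge A)\lesssim A^{-\beta}\lesssim\vartheta^{1/4}$. Next, $A^{-2\beta}w(x)=\rho_x^{-2\beta}/(1+(A/\rho_x)^{3\beta})$. For $\rho_x\ge A\ge2\rho_z$, Lemma~\ref{lem:point}(3) therefore gives
\[
\big|h(x,z)-A^{-2\beta}w(x)\ip{s(x),s(z)}\big|\lesssim\rho_z^a\,\rho_x^{a-2\beta}(A/\rho_x)^\beta.
\]
Integrating, and using $e_j\lesssim1$ for $R_j<A$, we get
\[
\rho_z^{-a}\Big|\int_{\rho\ge A}h(x,z)\d\sigma(x)\Big|\lesssim A^{-2\beta}\Big(\Big\|\int ws\d\sigma\Big\|+\sum_{R_j<A}e_jR_j^\beta\Big)+\sum_{R_j\ge A}A^{-\beta}(A/R_j)^\beta\lesssim A^{-\beta}.
\]
This proves \eqref{eq:outer}.

\paragraph{Step 5: trimming.}
Choose $A_1\in\{R_0,R_1,\dots\}$ with $A_1^\beta\asymp\vartheta^{-1/6}$. For small $\vartheta$ we have $A_1\le A_*/2$. Let $B=G\cap\{\rho<A_1\}$ and $\mu_B=\int_B\phi\d\Q$.

By \eqref{eq:inner}, $e_j\lesssim\min\{R_j,A_1\}^{-\beta/2}$ for $R_j\le A_*$. By \eqref{eq:bad} and $\zeta\lesssim1$, we have $\Q(G^c)\lesssim\int_{G^c}\pi\d\Q\lesssim\vartheta$. Together with \eqref{eq:outer}, Lemma~\ref{lem:point}(2) and $a>\beta$, these bounds give, for $z\in B$,
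\begin{align*}
\Q(B^c)&\lesssim\vartheta+\sum_{A_1\le R_j<A_*}e_jR_j^{\beta-a}+\vartheta^{1/4}\lesssim\vartheta^{1/12},\\
-\int_{B^c}h(x,z)\d\Q(x)&\lesssim\rho_z^a\Big(\vartheta+\sum_{A_1\le R_j<A_*}e_jR_j^{-\beta}+\vartheta^{1/4}\Big)\lesssim\rho_z^a\,\vartheta^{1/4},\\
\int_B\rho^a\d\Q&\lesssim1+\sum_{R_j<A_1}e_jR_j^\beta\lesssim A_1^{\beta/2}\asymp\vartheta^{-1/12}.
\end{align*}
Apply Lemma~\ref{lem:samp} to $f=\mathbf 1_B$, for which $v_f\lesssim A_1^bZ$. It gives $|\ip{\mu_B,\mu}|\lesssim\vartheta\|\mu_B\|+\vartheta A_1^{2\beta}$. Hence
\[
\|\mu_B\|^2=\ip{\mu_B,\mu}-\int_B\int_{B^c}h(x,z)\d\Q(x)\d\Q(z)\lesssim\vartheta\|\mu_B\|+\vartheta^{2/3}+\vartheta^{1/6}.
\]
So $S_p(\Q(\cdot\mid B))=\|\mu_B\|/\Q(B)\lesssim\vartheta^{1/12}$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (i).}
Let $K$ be the constant of Lemma~\ref{lem:layer}. In each case below we choose $\epsilon>0$, large radii $\tau_1<\dots<\tau_J$ with $\tau_{j+1}=2K\tau_j$, and integers $N_j\ge1$ such that
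\begin{equation}\label{eq:design}
N_j\tau_j^{a-2\beta}/n\asymp\epsilon,\qquad\tau_j^a/n\lesssim\epsilon.
\end{equation}
We build layers $\mathcal L_J,\dots,\mathcal L_1$ from the outside in. Define
\[
V_j=\frac1n\sum_{i>j}\sum_{x\in\mathcal L_i}s(x)\rho_x^{-2\beta}\qquad(0\le j\le J),
\]
and let $\mathcal L_j$ be the set given by Lemma~\ref{lem:layer} for $(V_j,\tau_j,N_j)$. We claim that
\begin{equation}\label{eq:blind}
\Big|\frac1n\sum_{i=1}^J\sum_{x\in\mathcal L_i}h(x,z)\Big|\lesssim\epsilon\,\tau_j^a\qquad\text{for }z\in\mathcal L_j.
\end{equation}
The terms are bounded by Lemma~\ref{lem:point} and \eqref{eq:design}.
\begin{itemize}
\item The term $x=z$ is $O(\tau_j^{2a}/n)$.
\item The rest of $\mathcal L_j$ contributes $O(\tau_j^{2a}N_j\tau_j^{-2\beta}/n)$, by Lemma~\ref{lem:layer}(3).
\item For $i<j$ and $x\in\mathcal L_i$ we have $k(x,z)\lesssim\tau_j^{-2\beta}$. So $\mathcal L_i$ contributes $O(\epsilon\tau_j^a(\tau_i/\tau_j)^{2\beta})$.
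\item By Lemma~\ref{lem:point}(3), the layers $i>j$ together contribute $\ip{V_j,s(z)}+O(\epsilon\tau_j^a\sum_{i>j}\tau_j/\tau_i)$. The inner product is zero by construction.
\end{itemize}
Summing proves \eqref{eq:blind}.

Repeated landmarks do not change the span, so we may assume that they are distinct. The Gram matrix of the unit vectors $\phi(z_i)/\|\phi(z_i)\|$ has off-diagonal entries $O(k(z_i,z_l))$. If its absolute off-diagonal row sums are at most $1/2$, its eigenvalues are at least $1/2$, and so
\begin{equation}\label{eq:gram}
\tilde S_p^2\le2\sum_ig(z_i)^2/h(z_i,z_i).
\end{equation}

\emph{Case $a<2\beta$.} Take $J=1$, $N_1=n$, $\tau_1=C_0n^{1/(2\beta)}$ and $\epsilon=m_*^{-1/2}$, and let the sample be $\mathcal L_1$. Then \eqref{eq:design} holds. By Lemma~\ref{lem:layer}(3) the row sums are $O(C_0^{-2\beta})$, which is at most $1/2$ for a large constant $C_0$. Now \eqref{eq:blind} and \eqref{eq:gram} give $\tilde S_p^2\lesssim m\epsilon^2=m/m_*$.

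For the other two cases, fix $1/(a+2-2\beta)<\gamma_1<\gamma_2<1/a$, and take $J\asymp\log n$ radii in $[n^{\gamma_1},n^{\gamma_2}]$. We will have $1/J\le\epsilon\le1$, so the second condition in \eqref{eq:design} holds. The first condition shows that distinct points of $\mathcal L_j$ are at distance
\[
\gtrsim\tau_j/\sqrt{N_j}\gtrsim(\tau_j^{a+2-2\beta}/n)^{1/2},
\]
which is at least a positive power of $n$. The same is true of distances between different layers, and between a layer and any fixed bounded set. As $m\lesssim\log^2n$, \eqref{eq:gram} applies for large $n$.

\emph{Case $a=2\beta$.} Take $\epsilon=1/J$ and $N_j\in\{\lfloor n/J\rfloor,\lceil n/J\rceil\}$ with $\sum_jN_j=n$. The sample is the union of the layers, and $\tilde S_p^2\lesssim m\epsilon^2\asymp m/m_*$.

\emph{Case $a>2\beta$.} Take $\epsilon=C_1/\sqrt J$ and $N_j=\lceil\epsilon n\tau_j^{2\beta-a}\rceil$. The number being rounded exceeds one for large $n$, so \eqref{eq:design} holds. The layers contain a fraction $\omega_n\lesssim n^{-\gamma_1(a-2\beta)}$ of the $n$ points. Each increment $V_{j-1}-V_j$ is orthogonal to $V_j$ and has norm $\asymp\epsilon$, by Lemma~\ref{lem:layer}(2). Therefore $\|V_0\|^2\asymp J\epsilon^2=C_1^2$, with implied constants independent of $C_1$.

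Fix $t_0>0$ with $\ip{s(t_0v),v}\le-1$ for all unit vectors $v$. Choose $C_1$ so large that $\|V_0\|>\max_{\|z\|=t_0}h(z,z)$. Along the ray $z=tV_0/\|V_0\|$, the continuous function $h(z,z)+\ip{V_0,s(z)}$ is negative at $t=t_0$. It is positive for $t$ above a constant, since $h(z,z)\asymp\rho_z^{2a}$. So it has a zero $z_0$ with $\|z_0\|\lesssim1$.

Put all remaining points at $z_0$. By Lemma~\ref{lem:point}(3),
\[
g(z_0)=(1-\omega_n)h(z_0,z_0)+\ip{V_0,s(z_0)}+O(n^{-\gamma_1})=O(\omega_n+n^{-\gamma_1})=O(\epsilon).
\]
For $z$ in a layer, the points at $z_0$ change $g(z)$ by $O(\rho_z^{a-2\beta})=O(\epsilon\rho_z^a)$. So \eqref{eq:gram} gives $\tilde S_p^2\lesssim m\epsilon^2\asymp m/m_*$.

In the first two cases all mass escapes to infinity. In the third, an atom in a fixed bounded set has mass tending to one. Thus no subsequence converges to $\P$. Finally, Lemma~\ref{lem:pos} with $u=0$ shows that the layers contribute to $\mu$ a vector of norm $\gtrsim(N_J/n)\tau_J^{a-\beta}\asymp\epsilon\tau_J^\beta$, which tends to infinity in each case. The contribution of $z_0$ is bounded, so $S_p(\Q_n)\to\infty$.

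\paragraph{Part (ii).}
Fix $z$ with $s(z)\ne0$ and let $v=s(z)/\|s(z)\|$. Assumption~\ref{ass} gives $\ip{s(tv),s(z)}\le-(\kappa t^a-L/t)\|s(z)\|$ for $t>0$. Since $a>2\beta$, Lemma~\ref{lem:point}(3) shows that $h(tv,z)\to-\infty$. As $h(\cdot,z)$ is continuous and $h(z,z)>0$, there is $y_n$ with $h(y_n,z)=-(n-1)h(z,z)$.

The sample consisting of $y_n$ and $n-1$ copies of $z$ has $g(z)=0$. Hence $\tilde S_p=0$ unless $y_n$ is a landmark, which has probability at most $m/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

All necessity claims follow by applying Theorem~\ref{thm:lower} along a subsequence on which the relevant ratio tends to zero.

For sufficiency, suppose that $\tilde S_p(\Q_\ell)\to0$ in probability. Consider first the rules covered by Theorem~\ref{thm:upper}, with $\liminf m_n/m_*(n)>0$. That theorem forces $\Delta_p(\Q_\ell)\to0$. So there are sets $B_\ell$ with $\Q_\ell(B_\ell^c)\to0$ and $S_p(\Q_\ell(\cdot\mid B_\ell))\to0$. Lemma~\ref{lem:exact} gives $\Q_\ell(\cdot\mid B_\ell)\Rightarrow\P$, and hence $\Q_\ell\Rightarrow\P$.

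It remains to treat uniform sampling with $m\ge\gamma n$ for some $\gamma>0$. Let $0<\theta<\min\{1/4,\gamma/2\}$ and suppose that $\Pr(\tilde S_p(\Q)>\theta)\le\theta$. Lemma~\ref{lem:samp} gives $\Q(G^c)<1/n$, so $G$ contains the whole sample. Taking $f=\mathbf 1_G$ there yields
\[
S_p^2(\Q)\le\theta S_p(\Q)+4\theta\Big(\frac1{\gamma n}\int h(x,x)\d\Q(x)\Big)^{1/2}.
\]
Lemma~\ref{lem:pos} with $u=0$, keeping only diagonal pairs, gives
\[
\frac1n\int h(x,x)\d\Q(x)\lesssim1+\Big\|\int_E\phi\d\Q\Big\|^2\lesssim1+S_p^2(\Q).
\]
Thus $S_p^2(\Q)\le C_\gamma\theta(1+S_p(\Q))$. For each fixed $\theta$ this applies to $\Q_\ell$ for all large $\ell$. So $S_p(\Q_\ell)\to0$, and Lemma~\ref{lem:exact} finishes the proof. \qed

\section{AUXILIARY RESULTS}

Lemmas~\ref{lem:point} and~\ref{lem:pos} concern the Stein kernel. Lemma~\ref{lem:samp} extracts deterministic information from a small Nystr\"om estimate. Lemma~\ref{lem:layer} constructs the layers, and Lemma~\ref{lem:exact} treats the exact KSD.

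\begin{lemmaA}[Pointwise bounds]\label{lem:point}
There is $\eta_0\in(0,1/2]$ such that the following hold for every sufficiently large $R_0$.
\begin{enumerate}
\item $\|\phi(x)\|\asymp\rho_x^a$ and $|h(x,y)|\lesssim(\rho_x\rho_y)^ak(x,y)$.
\item Near pairs have $h(x,y)>0$. All other pairs have $|h(x,y)|\lesssim(\rho_x\rho_y)^aM^{-2\beta}$. In particular, $-h(x,y)\lesssim(\rho_x\rho_y)^aM^{-2\beta}\lesssim\rho_x^{a-b}\rho_y^a$ for all $x,y$.
\item If $\rho_x\ge2\rho_y$, then $|h(x,y)-\ip{s(x),s(y)}\rho_x^{-2\beta}|\lesssim\rho_y^{1+a}\rho_x^{a-2\beta-1}$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
Assumption~\ref{ass} gives $\|s(x)\|\lesssim\rho_x^a$ everywhere, and $\|s(x)\|\gtrsim\rho_x^a$ for large $\|x\|$. Write $h=\ip{s(x),s(y)}k+D$. The first and second derivatives of $k$ are $O(k/r)$ and $O(k/r^2)$, and $r\ge c$. Hence
\begin{equation}\label{eq:D}
|D(x,y)|\lesssim M^ak(x,y)/r.
\end{equation}
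Together with $h(x,x)=c^{-2\beta}\|s(x)\|^2+2\beta d\,c^{-2\beta-2}$, this proves (1).

For a near pair, $\rho_x\asymp\rho_y$ and $\|s(x)-s(y)\|\lesssim\eta_0M^a$. For small $\eta_0$, uniformly in large $R_0$, we obtain
\begin{equation}\label{eq:near}
\ip{s(x),s(y)}\gtrsim(\rho_x\rho_y)^a.
\end{equation}
By \eqref{eq:D}, $h(x,y)>0$ once $R_0$ is large. For any other pair, either $r>\eta_0M$ or $M\le R_0+r$. In both cases $r\gtrsim M$, and (2) follows from (1).

If $\rho_x\ge2\rho_y$, then $r\ge\rho_x/2$ and $r^2=\rho_x^2(1+O(\rho_y/\rho_x))$. So $k(x,y)=\rho_x^{-2\beta}(1+O(\rho_y/\rho_x))$, and (3) follows from \eqref{eq:D}.
\end{proof}

\begin{lemmaA}[Weighted positivity]\label{lem:pos}
If $R_0$ is large enough, then for every $|u|\le2\beta$ and every finitely supported non-negative measure $\nu$ on $E$,
\[
\iint(\rho_x^u+\rho_y^u)h(x,y)\d\nu(x)\d\nu(y)\gtrsim\iint(\rho_x^u+\rho_y^u)\Lambda(x,y)\d\nu(x)\d\nu(y)+\mathbf 1_{\{u=2\beta\}}\Big\|\int s\d\nu\Big\|^2.
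\]
\end{lemmaA}

\begin{proof}
We have $\rho_x^u+\rho_y^u=(\rho_x\rho_y)^u(\rho_x^{-u}+\rho_y^{-u})$. So the claim for $(u,\nu)$ with $u<0$ follows from the claim for $(-u,\rho^u\nu)$. Assume therefore that $u=2v$ with $0\le v\le\beta$.

\emph{A smoothed kernel.} For $\eta\in(0,1/2]$ define
\[
k_\eta(x,y)=\big((1-\eta)r^2+\eta T\big)^{-\beta}=\sum_{j\ge0}\frac{\beta(\beta+1)\cdots(\beta+j-1)}{j!}\big(2(1-\eta)\ip{x,y}\big)^j\,T^{-\beta-j}.
\]
The series converges because $2|\ip{x,y}|<T$. By Lemma~\ref{lem:psd}, each of its terms is positive semidefinite, and remains so after multiplication by $T^v$, since $v\le\beta$. The same lemma gives $\rho_x^u+\rho_y^u\succeq T^v$. Keeping the terms $j=0,1$, we get
\[
(\rho_x^u+\rho_y^u)k_\eta\succeq T^vk_\eta\succeq T^{v-\beta}+\beta\ip{x,y}T^{v-\beta-1}.
\]
Let $\psi(x)=-\ip{s(x),x}$. The kernel $\ip{s(x),s(y)}\ip{x,y}$ is the Frobenius inner product of $s(x)x^{\mathsf T}$ and $s(y)y^{\mathsf T}$. Projecting these matrices onto the identity shows that it is $\succeq\psi(x)\psi(y)/d$. Hence
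\begin{equation}\label{eq:psd}
(\rho_x^u+\rho_y^u)\ip{s(x),s(y)}k_\eta\succeq\mathbf 1_{\{u=2\beta\}}\ip{s(x),s(y)}+\frac\beta d\,\psi(x)\psi(y)\,T^{v-\beta-1}.
\end{equation}
Let $\Lambda_0=(\rho_x\rho_y)^{1+a}T^{-1-\beta}$. For large $R_0$ we have $\psi\ge\kappa\rho^{1+a}/2$ on $E$. Also $T^v\ge(\rho_x^u+\rho_y^u)/2$. So, on $E\times E$, the last term of \eqref{eq:psd} is pointwise at least $c_1(\rho_x^u+\rho_y^u)\Lambda_0$, where $c_1=\beta\kappa^2/(8d)$.

\emph{The remainder.} Put $F=h-\ip{s(x),s(y)}k_\eta=\ip{s(x),s(y)}(k-k_\eta)+D$. The constants $C,c_2>0$ below do not depend on $\eta$ or $R_0$.

If $x,y\in E$ are not near, then $r^2\asymp T\asymp M^2$. The mean value theorem gives $|k-k_\eta|\le C\eta\rho_x\rho_yM^{-2\beta-2}$. With \eqref{eq:D}, this yields
\[
|F|\le C(\eta+R_0^{-1-a})\Lambda_0.
\]
If $x,y$ are near and $R_0\ge2c$, then $T\ge2r^2$, so $k_\eta\le(1+\eta)^{-\beta}k$. Then \eqref{eq:D} and \eqref{eq:near} give
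\[
F\ge(c_2\eta-CR_0^{-a})(\rho_x\rho_y)^ak.
\]
Choose first $\eta$ small and then $R_0$ large. On $E\times E$ we obtain
\[
F\ge-\tfrac12c_1\Lambda_0+\tfrac12c_2\eta\,\mathbf 1_{\{x,y\text{ near}\}}(\rho_x\rho_y)^ak.
\]
Multiply by $\rho_x^u+\rho_y^u$, integrate against $\nu\otimes\nu$, and add the integral of \eqref{eq:psd}.
\end{proof}

\begin{lemmaA}[Consequences of a small estimate]\label{lem:samp}
Use $\pi$-sampling with $m$ landmarks, and suppose that $\Pr(\tilde S_p(\Q)>\theta)\le\theta\le1/4$. Let $Z=\int\pi\d\Q$ and $G=\{z:|g(z)|\le\theta\|\phi(z)\|\}$. Then $\int_{G^c}\pi\d\Q\le2\theta Z/m$. Moreover, every real function $f$ vanishing outside $G$ satisfies
\[
|\ip{\mu_f,\mu}|\le\theta\|\mu_f\|+\frac{4\theta v_f}{\sqrt m},\qquad\text{where}\quad\mu_f=\int f\phi\d\Q,\quad v_f^2=Z\int\frac{f^2\|\phi\|^2}{\pi}\d\Q.
\]
\end{lemmaA}

\begin{proof}
Every $Y$ in the span of the landmark features satisfies $|\ip{Y,\mu}|\le\tilde S_p(\Q)\|Y\|$. In particular, a landmark outside $G$ forces $\tilde S_p(\Q)>\theta$. With $q=Z^{-1}\int_{G^c}\pi\d\Q$, this gives $(1-q)^m\ge1-\theta$, so $mq\le2\theta$.

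Next let $Y=\frac Zm\sum_{i=1}^mf(z_i)\phi(z_i)/\pi(z_i)$. It has mean $\mu_f$, and $\mathbb E\|Y-\mu_f\|^2\le v_f^2/m$. Since $f$ vanishes outside $G$, the variance of $\ip{Y,\mu}$ is at most $\theta^2v_f^2/m$. By Chebyshev's inequality, with probability at least $1/4$ we have simultaneously
\[
\|Y-\mu_f\|\le2v_f/\sqrt m,\qquad|\ip{Y-\mu_f,\mu}|\le2\theta v_f/\sqrt m,\qquad\tilde S_p(\Q)\le\theta.
\]
On this event, $|\ip{\mu_f,\mu}|\le\theta\|Y\|+2\theta v_f/\sqrt m$, and the claim follows.
\end{proof}

\begin{lemmaA}[Layers with scores orthogonal to a vector]\label{lem:layer}
There is $K\ge1$ such that, for every $V\in\R^d$, every $\tau$ above a fixed constant and every integer $N\ge1$, there is a set $\mathcal L$ of $N$ points with the following properties.
\begin{enumerate}
\item $\tau\le\rho_x\le K\tau$ and $\ip{s(x),V}=0$ for all $x\in\mathcal L$.
\item $\|\sum_{x\in\mathcal L}s(x)\rho_x^{-2\beta}\|\asymp N\tau^{a-2\beta}$.
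\item Distinct points of $\mathcal L$ are at distance $\gtrsim\tau/\sqrt N$, and $\sum_{y\in\mathcal L\setminus\{x\}}k(x,y)\lesssim N\tau^{-2\beta}$ for all $x\in\mathcal L$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
Choose a unit vector $v$ with $V\in\R v$ and, using $d\ge3$, orthonormal vectors $v_1,v_2\perp v$. Cover the unit sphere by $C_d$ balls of radius $1/2$ centered on it, and put $I=\lceil\sqrt{C_dN}\rceil$. Consider the grid points
\[
y=\tau(1+i/I)v_1+\tau(1+j/I)v_2,\qquad0\le i,j<I,
\]
which satisfy $\tau\le\|y\|\le3\tau$. For $x=y+tv$ with $|t|=K'\tau$ and $\tau\ge1$,
\[
t\ip{s(x),v}=\ip{s(x),x}-\ip{s(x),y}\le-\kappa|t|^{1+a}+L+C\tau|t|^a<0
\]
if $K'$ is a large constant. So $t\mapsto\ip{s(y+tv),v}$ changes sign and has a zero $t(y)\in[-K'\tau,K'\tau]$. The $I^2$ points $y+t(y)v$ satisfy (1).

At these points $\|s\|\asymp\tau^a$. At least $N$ of them have $s/\|s\|$ in the same ball of the cover; let $\mathcal L$ consist of $N$ such points. Each of their unit scores has inner product at least $1/2$ with the center of the ball, which proves (2).

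Distances in $\mathcal L$ are at least the corresponding grid distances. This gives the separation in (3). As $\beta<1$, the sum in (3) is at most $\sum_{l=1}^I8l(l\tau/I)^{-2\beta}\lesssim I^2\tau^{-2\beta}\lesssim N\tau^{-2\beta}$.
\end{proof}

The next statement is due, in essence, to \citet{gm17} and \citet{barp24}. We include a proof under our assumption.

\begin{lemmaA}[The exact KSD controls convergence]\label{lem:exact}
If finitely supported probability measures $\nu_\ell$ satisfy $S_p(\nu_\ell)\to0$, then $\nu_\ell\Rightarrow\P$.
\end{lemmaA}

\begin{proof}
The norms $\|\int_E\phi\d\nu_\ell\|$ are bounded. Lemma~\ref{lem:pos} with $u=0$ therefore gives $\nu_\ell(R_j\le\rho<R_{j+1})=O(R_j^{\beta-a})$, uniformly in $\ell$. So $(\nu_\ell)$ is tight and $\rho^{a-2\beta}$ is uniformly integrable. Let $\nu$ be a subsequential limit; then $\int\rho^{a-2\beta}\d\nu<\infty$.

Define the vector-valued tempered distribution $U(f)=\int(sf+\nabla f)\d\nu$. The functions $\int\xi_p\d\nu_\ell$ tend to zero in $\mathcal H_k^d$, hence pointwise. By uniform integrability,
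\[
\int\big(s(x)k(x,y)+\nabla_xk(x,y)\big)\d\nu(x)=0\qquad\text{for all }y\in\R^d.
\]
The representation $k(x,0)=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-tc^2}e^{-t\|x\|^2}\d t$ shows that the Fourier transform of $k(\cdot,0)$ is smooth and positive away from the origin. So every $f$ with $\hat f\in C_c^\infty(\R^d\setminus\{0\})$ has the form $f=\int k(\cdot,y)\chi(y)\d y$ for a Schwartz function $\chi$. Since $k(x,y)\lesssim(\rho_y/\rho_x)^{2\beta}$, Fubini's theorem applies and gives $U(f)=0$.

By Lemma~\ref{lem:dist}, each component of $U$ is a polynomial. For $f\in C_c^\infty$ we have $U(f(\cdot/R))=O(R^{2\beta})=o(R^d)$ as $R\to\infty$, so $U=0$. By approximation, $U(f)=0$ for all $f\in C_c^1$. Taking $f=\chi/p$ gives $\int p^{-1}\nabla\chi\d\nu=0$ for all $\chi\in C_c^\infty$. Hence $p^{-1}\nu$ is a multiple of Lebesgue measure, and $\nu=\P$.
\end{proof}

\section{EXTERNAL STATEMENTS}

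We use the following classical facts.

\begin{lemmaA}[Positive semidefinite kernels; see \citealp{bcr84}]\label{lem:psd}
Sums, products and pointwise limits of positive semidefinite kernels are positive semidefinite. On $(0,\infty)$, the kernels $(X+Y)^{-\gamma}$ for $\gamma\ge0$ and $X^v+Y^v-(X+Y)^v$ for $0\le v<1$ are positive semidefinite. For $\gamma,v>0$ this follows from
\begin{align*}
(X+Y)^{-\gamma}&=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-tX}e^{-tY}t^{\gamma-1}\d t,\\
X^v+Y^v-(X+Y)^v&=\frac v{\Gamma(1-v)}\int_0^\infty(1-e^{-tX})(1-e^{-tY})\,t^{-1-v}\d t.
\end{align*}
\end{lemmaA}

\begin{lemmaA}[Distributions; see \citealp{hor90}]\label{lem:dist}
A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial. A distribution on $\R^d$ with zero gradient is constant.
\end{lemmaA}

\end{document}
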